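# Unconstrained Online Learning with Arbitrary Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds in unbounded domains have been developed one class of losses at a time: Lipschitz, quadratically bounded, or curved in a prescribed way. We prove a single theorem for all of these classes and every other class of convex losses whose subgradients are bounded by $G$ at one reference point. For each such class, one algorithm has dynamic regret $\widetilde O(V_T(M,P_T)+GM)$ against all comparator sequences, where $M$ is the largest comparator norm and $P_T$ is the path-length. Here $V_T(M,P)$ is the minimax regret of the same class on the ball of radius $M$, with $M$ and $P$ known. The reduction is dimension-free and places no restriction on the growth of the losses. For static regret we give two explicit black-box reductions. One restarts a single base algorithm on growing balls. The other needs a bound on the loss values, but transfers data-dependent guarantees without being told what they are. Lower bounds show that the reference point is necessary and that the benchmark $V_T$ cannot be replaced by its improper counterpart.

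## 1 Online Learning

In online convex optimization, a learner picks points $w_1,\dots,w_T$ in a convex set $W$, and after each choice the environment reveals a convex loss $\ell_t$. The *dynamic regret* against a sequence $\boldsymbol u=(u_1,\dots,u_T)$ in $W$ is
$$R_T(\boldsymbol u)=\sum_{t=1}^T\ell_t(w_t)-\ell_t(u_t).$$
It is usually bounded in terms of $M=\max_t\|u_t\|$ and the path-length $P_T=\sum_{t\ge2}\|u_t-u_{t-1}\|$. A constant sequence gives the *static* regret $R_T(u)$. When $W$ is unbounded, the learner must handle every $M$ at once.

For $G$-Lipschitz losses, not knowing $M$ costs only logarithmic factors, for static regret (Streeter and McMahan, 2012; Orabona and Pál, 2016; Cutkosky and Orabona, 2018) and for dynamic regret (Jacobsen and Cutkosky, 2022). Jacobsen and Cutkosky (2023) went beyond Lipschitz losses by allowing $\|\nabla\ell_t(w)\|\le G+L\|w\|$. For these *quadratically bounded* losses they obtained dynamic regret
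$$\widetilde O\Big((G+LM)\sqrt{(M^2+MP_T)T}\Big).$$
Separate constructions handle particular curved losses (Mayo et al., 2022), unknown Lipschitz constants (Cutkosky and Mhammedi, 2024), and gradient-variation bounds (Zhao et al., 2026).

The existing general reductions can lose the rate of the bounded problem. That of Cutkosky and Orabona (2018) linearizes the losses. Foster et al. (2017) combine algorithms running on different domains, and pay $\sqrt T$ times the range of the losses on each domain. They ask for a method that preserves faster rates. Their penalty can also greatly exceed the regret when the losses grow quickly, since a good algorithm may never visit the points where the losses are large.

This leaves a basic question: *is there any class of convex losses for which the unbounded problem is substantially harder than its bounded subproblems?* We show that there is none, provided that the subgradients are bounded at one point.

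In Section 2 we turn any static regret bound that is convex in the radius into a comparator-adaptive bound, losing one logarithmic factor. In Section 3 we do the same, up to polylogarithmic factors, for bounds that depend on the loss sequence. In Section 4 we prove our main result: for every class, one algorithm matches the bounded-domain minimax dynamic regret at all $(M,P)$ simultaneously, up to logarithmic factors and an additive $\widetilde O(GM)$.

**Notations.** $W$ is a closed convex subset of a reflexive Banach space, $0\in W$, and $W_D=\{w\in W:\|w\|\le D\}$. Losses are real-valued, convex and lower semicontinuous. Algorithms are deterministic, know $T$, and observe the whole function $\ell_t$. For a nonnegative combination $S$ of losses we write
$$H_D(S)=\min_{w\in W_D}S(w).$$
The minimum exists by weak compactness. $O(\cdot)$ hides absolute constants, and $\widetilde O(\cdot)$ also hides logarithmic factors.

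## 2 Online Learning with Anchored Losses

The quadratically bounded condition has two parts: a bound at a reference point, and a limit on growth away from that point. We keep only the first.

**Definition 2.1.** Let $G>0$. A nonempty class $\mathcal L$ of losses is *$G$-anchored* if $\ell(w)\ge\ell(0)-G\|w\|$ for all $\ell\in\mathcal L$ and $w\in W$.

This holds whenever each loss has a subgradient of norm at most $G$ at the origin. We subtract constants so that $\ell(0)=0$. Note that $\sup_{\ell\in\mathcal L}\ell(w)$ may be infinite.

Let $V_T(M,P)$ be the minimax dynamic regret for losses from $\mathcal L$ when the learner and the comparators stay in $W_M$ and $P_T\le P$. Write $V_T(M)=V_T(M,0)$. Playing the origin shows that $V_T(M,P)\le GMT$.

Without a growth condition, a single loss might seem able to raise the best cumulative loss on a ball by an arbitrary amount. Learnability of the ball prevents this.

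**Lemma 2.2.** *If $S$ is a sum of at most $T$ losses from $\mathcal L$ and $\ell\in\mathcal L$, then*
$$H_D(S+\ell)\le H_D(S)+60\ln(eT)\,V_T(D).$$

The proof is in Appendix A. The lemma lets us use a restart scheme in the spirit of the reward doubling of Streeter and McMahan (2012).

> **Algorithm 1: Growing balls**
>
> **Input:** algorithms $\mathcal A_D$ playing in $W_D$, a bound $b(\cdot)$, and $\epsilon>0$.
>
> Set $D_0=0$. For $j\ge1$ set $b_j=2^{j-1}\epsilon$ and define $D_j$ by $b(D_j)=b_j$.
>
> **For** stages $j=1,2,\dots$:
> 1. Follow a fresh copy of $\mathcal A_{D_j}$. Let $S$ be the sum of the losses seen in this stage.
> 2. End the stage as soon as $H_{D_{j-1}}(S)-H_{D_j}(S)>3b_j$.

**Theorem 2.3.** *Let $\mathcal L$ be $G$-anchored. Suppose that $\mathcal A_D$ has regret at most $b(D)$ against $W_D$ on every sequence of at most $T$ losses from $\mathcal L$, where $b$ is convex, nondecreasing, and satisfies $b(D)\ge GD$. If $\epsilon\ge2b(0)$, then Algorithm 1 has $R_T(0)\le\epsilon$ and, for all $u\in W$,*
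$$R_T(u)\le3\epsilon+b(\|u\|)\Big[13+120\ln(eT)+7\log_2\Big(1+\frac{b(\|u\|)}{\epsilon}\Big)\Big].$$

The proof is in Appendix B. When a stage ends, the learner has beaten every point of the previous ball by enough to pay for the next stage. This protects small comparators. Until the stage ends, enlarging the ball gains little, and convexity of $D\mapsto H_D(S)$ limits how much any larger comparator can gain. Lemma 2.2 controls the final round of the stage.

The bound is evaluated at $\|u\|$ itself, which matters when $b$ grows quickly. In a Hilbert space, suppose that the losses are $\phi(D)$-Lipschitz on $W_D$, with $\phi$ nondecreasing and $D\phi(D)$ convex. Gradient descent gives $b(D)=D\phi(D)\sqrt T$, and hence regret $\widetilde O(\epsilon+\|u\|\phi(\|u\|)\sqrt T)$. Quadratically bounded losses are the case $\phi(D)=G+LD$.

Fast rates transfer too. For the losses $e^{-\langle x,w\rangle}$ on $\mathbb R^d$ with $\|x\|\le1$, Online Newton Step (Hazan et al., 2007) gives $b(D)=O(d(1+D)e^D\ln(eT))$. Algorithm 1 then has regret polylogarithmic in $T$ against every fixed $u$.

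The next result shows that the anchor cannot be removed.

**Theorem 2.4.** *Let $W=[0,\infty)$ and $\mathcal L=\{w\mapsto\delta w,\ w\mapsto-G\min(w,1)\}$, where $\delta,G>0$. Then $V_T(M,P)\le\delta T$ for all $M,P$. Yet if $1\le k\le T$ and $\epsilon\le\frac\delta2(1+G/\delta)^{1-k}$, every algorithm guaranteeing $R_T(0)\le\epsilon$ has $R_T(1)\ge kG/2$ on some sequence.*

Taking $k=1$ and $G\to\infty$ shows that no bound in terms of $V_T$, $T$, $M$ and $\epsilon$ alone is possible. Taking $\delta=G/T$ shows that a term of order $G\|u\|\ln(G\|u\|/\epsilon)$ is necessary in general, up to a factor $\ln(eT)$.

## 3 Data-dependent Regret

Many bounded-domain algorithms improve on favorable sequences, for example those with small losses or unexpected curvature. We now transfer such guarantees without knowing their form.

In this section only, assume that we know a convex function $\Phi$, vanishing only at $0$, such that $|\ell(w)|\le\Phi(\|w\|)$ for all $\ell\in\mathcal L$. It may grow arbitrarily fast, and it will be multiplied only by logarithmic factors. For $k\ge1$ set
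$$N=\lceil\log_2T\rceil+2,\qquad\beta_k=\frac{2^k\epsilon}{10N^2},\qquad D_k=\Phi^{-1}(\beta_k),\qquad\pi_k=\frac1{k(k+1)}.$$
Let $D_0=0$, and let $\mathcal A_k$ be any algorithm playing in $W_{D_k}$. The *regret of a copy* of $\mathcal A_k$ is its regret against the best point of $W_{D_k}$ since that copy was started. As in FlipFlop (de Rooij et al., 2014), switching is driven by observed performance.

> **Algorithm 2: Portfolio of base algorithms**
>
> Begin with stage $(1,1)$. In stage $(j,i)$:
>
> For each $i<k\le T$, start a copy of $\mathcal A_k$ with weight $\pi_k\min(1,\beta_j/\beta_k)$. Give the rest of the unit weight to a fresh copy of $\mathcal A_i$.
>
> Play the weighted average of the running copies. Let $S$ be the sum of the losses in the stage and $\widehat L$ the learner's loss in the stage. After each round:
> 1. If $\widehat L<H_{D_i}(S)-15N^2\beta_j$, go to stage $(j+1,j+1)$.
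> 2. Otherwise, if a copy of $\mathcal A_i$ has regret above $\beta_j$, go to stage $(j,i-1)$.
> 3. Otherwise, for each $k>i$: if the copy of $\mathcal A_k$ has weight $\theta$ and regret above $\pi_k\beta_j/\theta$, replace it by fresh copies of $\mathcal A_k$ and $\mathcal A_i$, each of weight $\theta/2$.

**Theorem 3.1.** *Fix any loss sequence from $\mathcal L$. Let $\rho_m$ be the largest regret of a fresh copy of $\mathcal A_m$ on an interval of this sequence. Algorithm 2 has $R_T(0)\le\epsilon$ and, for every $m\ge1$ and $u\in W_{D_m}$,*
$$R_T(u)\le37N^3(m+N)^3\max(\rho_m,\beta_m).$$

The proof is in Appendix C. The smallest admissible $m$ is logarithmic in $N^2\Phi(\|u\|)/\epsilon$, and it satisfies $D_m\le\max(D_1,2\|u\|)$ and $\beta_m\le\epsilon+2\Phi(\|u\|)$. Hence
$$R_T(u)\le\widetilde O\big(\epsilon+\rho_m+\Phi(\|u\|)\big).$$
There is no $\sqrt T$ overhead, although no curvature is assumed. The algorithm runs $O(T\log T)$ copies at a time.

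### 3.1 Example: Smooth and curved losses

Consider $L$-smooth losses on a Hilbert space that are bounded below and satisfy $\|\nabla\ell(0)\|\le G$. We may take $\Phi(D)=GD+LD^2/2$. Let $L_T^*(u)=\sum_t(\ell_t(u)-\inf\ell_t)$.

On every interval, adaptive projected gradient descent on $W_D$ has regret $O(LD^2+D\sqrt{L\,L_T^*(u)})$ for each $u\in W_D$ (Orabona, 2019). Theorem 3.1 therefore gives
$$R_T(u)\le\widetilde O\Big(\epsilon+GD+LD^2+D\sqrt{L\,L^*_T(u)}\Big),\qquad D=\max(D_1,2\|u\|).$$
This recovers a static $L^*$ bound of the kind proved by Jacobsen and Cutkosky (2023), with no new analysis. Using the universal algorithm of Wang et al. (2019) as the base instead, the same reduction adapts to unknown strong convexity or exp-concavity. The curvature only has to be present on $W_D$.

## 4 Dynamic Regret

Both restart arguments rely on the comparator sets being nested. The sets indexed by $(M,P)$ are not: a small, fast-moving comparator and a large, slow one may be equally hard to track.

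Like Luo et al. (2022) and Jacobsen and Cutkosky (2023), we run algorithms on many artificial domains and combine them. We must do so at a cost comparable to $V_T(M)$, whatever that rate may be. The cost is measured by a two-point modulus in the tradition of Le Cam's method and Donoho and Liu (1991).

**Definition 4.1.** Let $\gamma_m(D)$ be the supremum of
$$H_D(Q)-\tfrac12H_D\big((1+g)Q\big)-\tfrac12H_D\big((1-g)Q\big)$$
over finitely supported distributions $Q$ on $\mathcal L$ and functions $g:\mathcal L\to[-1,1]$ with $\mathbb E_Qg=0$ and $\mathbb E_Qg^2\le1/m$. Here a distribution is identified with its mean loss. Set $\Gamma_n(D)=\sum_{m=1}^n\gamma_m(D)$.

**Theorem 4.2.** *For every $G$-anchored class and all $T\ge1$ and $\epsilon>0$, there is an algorithm with $R_T(0)\le\epsilon$ such that, for all loss sequences from the class and all $\boldsymbol u$ in $W$,*
$$R_T(\boldsymbol u)\le V_T(M,P_T)+2\epsilon+O\Big(\Lambda\big[\Gamma_{\lceil T/\Lambda\rceil}(M)+GM\big]\Big),$$
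*where $\Lambda=\ln\big(eT(1+GM/\epsilon)\big)$. Moreover, for $n\le T$,*
$$\Gamma_n(M)\le15\sum_{m=1}^n\frac{V_m(M)}m\qquad\text{and}\qquad\Gamma_n(M)\le15\ln(eT)\,V_T(M).$$
*In particular,*
$$R_T(\boldsymbol u)\le2\epsilon+O\big(\Lambda\ln(eT)\,V_T(M,P_T)+\Lambda GM\big).$$

The proof is in Appendix D. In the first bound, the minimax dynamic regret has coefficient one, and the overhead does not depend on $P_T$. For Lipschitz losses in a Hilbert space, $V_m(M)\le GM\sqrt m$, so the overhead is $O(GM(\sqrt{T\Lambda}+\Lambda))$, the familiar price of comparator adaptivity. When $V_T(M)$ is polylogarithmic in $T$, so is the overhead.

The main step shows that every learnable ball satisfies a one-sided, approximate form of mixability (Vovk, 1998). Call $x$ *$B$-safe* if $\ell(x)\le B$ for all $\ell\in\mathcal L$.

**Lemma 4.3.** *Let $D>0$, $n\ge1$, $B\ge\max(8\Gamma_n(D),GD)$ and $\eta=1/(8B)$. For every $B$-safe $x\in W_D$, every $y\in W_D$ and every $p\in[0,1]$, there is a $B$-safe $w\in W_D$ with*
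$$e^{-\eta\ell(w)}\ge(1-p)\,e^{-\eta\ell(x)}+p\,e^{-\eta(\ell(y)+B/n)}\qquad\text{for all }\ell\in\mathcal L.$$

Links between regret, mixability and the curvature of the Bayes risk $H_D$ appear in Abernethy et al. (2009) and van Erven et al. (2012, 2015). Foster et al. (2022) relate adversarial regret to a Hellinger-based complexity for bounded rewards. Two features of Lemma 4.3 are needed here. The point $y$ may have unbounded losses, and the slack $B/n$ is charged to $y$ alone. We can therefore add experts in order of increasing scale without passing their costs to smaller ones, as in the asymmetric aggregation of Even-Dar et al. (2008) and Sani et al. (2014).

> **Algorithm 3: Multi-scale aggregation**
>
> **Input:** experts $i=1,\dots,I$ with parameters $(D_i,B_i,n_i,\epsilon_i)$. Set $\eta_i=1/(8B_i)$ and $z^i_1=\eta_i\epsilon_i$.
>
> **For** $t=1,\dots,T$:
> 1. Receive $y_t^i\in W_{D_i}$ from each expert, and set $x_t^0=0$.
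> 2. For $i=1,\dots,I$, obtain $x_t^i$ from Lemma 4.3 with parameters $(D_i,B_i,n_i)$, $x=x_t^{i-1}$, $y=y_t^i$ and $p=z_t^i/(1+z_t^i)$.
> 3. Play $x_t^I$ and observe $\ell_t$.
> 4. Set $z^i_{t+1}=z^i_t\exp\big(\eta_i[\ell_t(x_t^{i-1})-\ell_t(y_t^i)-B_i/n_i]\big)$ for each $i$.

Step 2 is a convex feasibility problem that depends on $\mathcal L$, and we make no efficiency claim for it.

The benchmark $V_T(M,P)$ confines the learner to $W_M$. For classes defined by gradient growth, this changes the value by at most a factor of two.

**Proposition 4.4.** *Let $W$ be a nonzero Hilbert space, and let $\phi$ be continuous and nondecreasing with $\phi(0)=G$. Let $\mathcal L$ consist of all convex functions that are $\phi(D)$-Lipschitz on every $W_D$. For $M>0$, every algorithm playing anywhere in $W$ has worst-case regret at least $V_T(M,P)/2\ge GM/2$ against comparator sequences in $W_M$ of path-length at most $P$.*

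Thus, for every growth function, Theorem 4.2 is optimal at all $(M,P)$ simultaneously, up to logarithmic factors and the additive $\epsilon$. For general classes, one cannot match learners who are told the radius and may also leave the ball.

**Theorem 4.5.** *Let $T=q^3$ for an integer $q\ge3$. There are a domain $W\subset\mathbb R^3$ and a $2$-anchored class of two linear losses with the following properties. One algorithm has static regret at most $2$ against $W_1$, and another has static regret at most $q$ against $W_4$. However, any algorithm with regret at most $q/2$ against $W_1$ has worst-case regret at least $q^2/2-q$ against $W_4$.*

## 5 Conclusion

Once convex losses have a reference point, an unbounded domain costs only logarithmic factors and an additive $\widetilde O(GM)$. This holds for static and dynamic regret, and for any growth or curvature. Every bounded-domain minimax upper bound therefore has an unconstrained counterpart.

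Our algorithms use the whole loss function, so they do not address the linear-feedback model of Jacobsen and Cutkosky (2023). It remains to determine which classes allow the same transfer from one subgradient per round, and whether Theorem 4.2 can be attained by a black-box reduction.

## A Consequences of Learnability on a Ball

Fix $D$ and drop it from $H_D$, $\gamma_m(D)$ and $\Gamma_n(D)$. We identify a finitely supported nonnegative measure $\mu$ on $\mathcal L$ with the function $\sum_\ell\mu_\ell\,\ell$, and write $|\mu|$ for its mass.

The map $H$ is concave and positively homogeneous, hence superadditive. It satisfies $-GD|\mu|\le H(\mu)\le0$, so $0\le\gamma_m\le GD$. Since $\gamma_m$ is nonincreasing, $\gamma_m\le\Gamma_n/m$ for $m\le n$.

**Lemma A.1.** *For $m\le T$, $\gamma_m\le15V_T(D)/m$.*

*Proof.* Take $Q,g$ as in Definition 4.1, and let $\gamma$ be the value they attain. Set $Q_\pm=(1\pm g)Q$. The excess risks $r_\pm(w)=Q_\pm(w)-H(Q_\pm)$ are nonnegative on $W_D$, and $r_+(w)+r_-(w)\ge2\gamma$ there.

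The affinity of the two distributions is
$$\sum_\ell\sqrt{Q_{+,\ell}\,Q_{-,\ell}}=\mathbb E_Q\sqrt{1-g^2}\ge1-\frac1m.$$
For $t\le m$, the laws of $t-1$ independent samples therefore have affinity at least $1/e$. By Cauchy–Schwarz, probability vectors satisfy $\sum\min(p,p')\ge\frac12(\sum\sqrt{pp'})^2$. So these two laws share mass at least $1/(2e^2)$.

Choose a sign uniformly, draw the losses independently from $Q_\pm$, and compare with the minimizer of $Q_\pm$ on $W_D$. For any algorithm playing in $W_D$, every round has nonnegative expected regret. Each of the first $m$ rounds has expected regret at least $\gamma/(2e^2)\ge\gamma/15$. ∎

Summing over $m$, with horizon $m$ or horizon $T$, gives the two bounds on $\Gamma_n$ in Theorem 4.2.

**Lemma A.2.** *For all $\mu,\nu$ and $n\ge1$,*
$$H(\mu+\nu)\le H(\mu)+H(\nu)+4\Gamma_n\max\big(|\nu|,\,|\mu|/n\big).$$

*Proof.* The claim is trivial if either measure is zero. For distributions $Q,Q'$ and $x\ge0$, define
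$$F(x)=H(xQ+Q')-xH(Q)-H(Q').$$
This function is concave, has $F(0)=0$, and is nondecreasing by superadditivity. Hence $F(x)\le F(n)\max(1,x/n)$. By homogeneity, it suffices to prove $F(n)\le4\Gamma_n$.

Let $\bar Q$ be the midpoint of $Q$ and $(1-\frac1m)Q+\frac1mQ'$. These two distributions equal $(1\mp g)\bar Q$, where $g\bar Q=(Q'-Q)/(2m)$. We have $|g|\le1$, $\mathbb E_{\bar Q}g=0$ and $\mathbb E_{\bar Q}g^2\le\mathbb E_{\bar Q}|g|\le1/m$. Multiplying the inequality that defines $\gamma_m$ by $2m$ gives
$$F(2m-1)-F(m-1)\le2m\gamma_m.$$
Choose $j$ with $2^{j-1}\le n<2^j$, and sum over $m=1,2,4,\dots,2^{j-1}$:
$$F(n)\le F(2^j-1)\le\sum_{i=0}^{j-1}2^{i+1}\gamma_{2^i}\le4\Gamma_n.$$
The last step uses $2^{i-1}\gamma_{2^i}\le\sum_{2^{i-1}<m\le2^i}\gamma_m$. ∎

**Proof of Lemma 2.2.** Apply Lemma A.2 with $\mu=S$, $\nu=\ell$ and $n=T$. Then use $H(\ell)\le0$ and $\Gamma_T\le15\ln(eT)V_T(D)$. ∎

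### A.1 Proof of Lemma 4.3

*Step 1: replace $y$ by a safe point.* We claim that some $y'\in W_D$ satisfies
$$\ell(y')\le\ell(y)+\frac B{2n}\quad\text{and}\quad\ell(y')\le\frac B2\qquad\text{for all }\ell\in\mathcal L.$$
By Lemma E.1, it suffices to check that, for all $\mu,\nu$,
$$H(\mu+\nu)\le\mu(y)+\frac B{2n}|\mu|+\frac B2|\nu|.$$
This follows from Lemma A.2, because $H(\mu)\le\mu(y)$, $H(\nu)\le0$ and $4\Gamma_n\le B/2$.

Define the following functions of $\ell$:
$$a=\ell(x),\qquad a'=\ell(y')+\frac B{2n},\qquad Z=a-a'.$$
Both $a$ and $a'$ lie in $[-B,B]$, and $a'\le\ell(y)+B/n$.

*Step 2: bound the second moment of $Z$.* Fix a finitely supported distribution $Q$, and take expectations under it. Put $r=\mathbb Ea-H(Q)\ge0$, $r'=\mathbb Ea'-H(Q)\ge0$ and $v=\operatorname{Var}Z$.

Let $g=(Z-\mathbb EZ)/(4B)$. Then $|g|\le1$, $\mathbb Eg^2=v/(16B^2)$ and $\mathbb E[gZ]=v/(4B)$. Let $m$ be the largest integer in $[1,n]$ with $m\,\mathbb Eg^2\le1$. Then $1/m\le1/n+2\mathbb Eg^2$, so
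$$\gamma_m\le\frac{\Gamma_n}m\le\frac B{8n}+\frac v{64B}.$$
Evaluating $(1+g)Q$ at $y'$ and $(1-g)Q$ at $x$ gives
$$H(Q)\le\tfrac12\mathbb E[(1+g)\ell(y')]+\tfrac12\mathbb E[(1-g)\ell(x)]+\gamma_m=H(Q)+\frac{r+r'}2-\frac B{4n}-\frac v{8B}+\gamma_m.$$
It follows that $v\le\frac{32}7B(r+r')$. Also $|\mathbb EZ|=|r-r'|\le\min(2B,r+r')$. Therefore
$$\mathbb EZ^2\le7B(r+r').\tag{1}$$

*Step 3: mix.* Let
$$h(\ell)=-\frac1\eta\ln\big((1-p)e^{-\eta a}+pe^{-\eta a'}\big)\le B.$$
Center the exponents at $(1-p)a+pa'$. Since $\eta|Z|\le1$, the inequalities $e^s\le1+s+s^2$ for $|s|\le1$ and $\ln(1+s)\le s$ give
$$h\ge(1-p)a+pa'-\eta p(1-p)Z^2.$$
By (1), every $Q$ satisfies
$$\mathbb Eh-H(Q)\ge(1-p)r+pr'-\tfrac78p(1-p)(r+r')\ge0.$$
Lemma E.1 now provides $w\in W_D$ with $\ell(w)\le h(\ell)$ for all $\ell$. This point is $B$-safe, and the stated inequality follows from $a'\le\ell(y)+B/n$. ∎

### A.2 Multi-scale Aggregation

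**Lemma A.3.** *Suppose that $D_i>0$ and $B_i$ are nondecreasing in $i$, that $B_i\ge\max(8\Gamma_{n_i}(D_i),GD_i)$, and that the $\epsilon_i>0$ sum to at most $\epsilon$. Then Algorithm 3 has $R_T(0)\le\epsilon$ and, for each $i$,*
$$\sum_{t=1}^T\ell_t(w_t)-\ell_t(y_t^i)\le\epsilon+\frac{TB_i}{n_i}+8B_i\ln\Big(1+\frac{8B_i}{\epsilon_i}\Big).$$

*Proof.* By induction on $i$, the point $x_t^{i-1}$ is $B_i$-safe and lies in $W_{D_i}$. So Lemma 4.3 applies, and it gives
$$\eta_i\big[\ell_t(x_t^i)-\ell_t(x_t^{i-1})\big]\le\ln\frac{1+z_t^i}{1+z_{t+1}^i}.$$
Write $L^i=\sum_t\ell_t(x_t^i)$, so that $L^0=0$. Summing over $t$,
$$L^i-L^{i-1}\le\frac1{\eta_i}\ln\frac{1+z_1^i}{1+z_{T+1}^i}.$$
Bounding the denominator below by $1$ gives $L^i\le L^{i-1}+\epsilon_i$. Hence $L^I\le L^i+\epsilon$ for all $i\ge0$.

Bounding the denominator below by $z_{T+1}^i$ and unrolling the update gives
$$L^i\le\sum_t\ell_t(y_t^i)+\frac{TB_i}{n_i}+\frac1{\eta_i}\ln\Big(1+\frac1{z_1^i}\Big).$$
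These two conclusions prove the lemma. ∎

## B Proofs for Section 2 (Online Learning with Anchored Losses)

### B.1 Proof of Theorem 2.3

Let $U=\|u\|$, and let $k\ge0$ be the least index with $D_k\ge U$. Write $H_j=H_{D_j}$ and $b_0=b(0)$. Since $\epsilon\ge2b(0)$, we have $b_j-b_{j-1}\ge b_j/2$ for all $j\ge1$. If $S_j$ is the sum of the losses in stage $j$, the regret in that stage is at most
$$b_j+H_j(S_j)-S_j(u).\tag{2}$$

*Stages $j\ge k$.* Here (2) is at most $b_j$. If $j>k$ and the stage was ended by the test, then $S_j(u)\ge H_{j-1}(S_j)$, so (2) is at most $-2b_j=-b_{j+1}$. The stages $j>k$ therefore contribute at most $b_{k+1}$ in total. For $u=0$ this proves $R_T(0)\le\epsilon$.

For $k\ge1$, the stages $j\ge k$ contribute at most $b_k+b_{k+1}$. This equals $3\epsilon$ if $k=1$, and it equals $6b_{k-1}\le6b(U)$ if $k\ge2$.

*Stages $1\le j<k$.* Write $S_j=S'+\ell$, where $\ell$ is the last loss of the stage. Then $H_{j-1}(S')-H_j(S')\le3b_j$. Both $D\mapsto H_D(S')$ and $b$ are convex, so
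$$H_j(S')-H_U(S')\le3b_j\frac{U-D_j}{D_j-D_{j-1}}\le3b_j\frac{b(U)-b_j}{b_j-b_{j-1}}\le6\big(b(U)-b_j\big).$$
Since $V_T(D_j)\le b_j$, Lemma 2.2 gives $H_j(S_j)\le H_j(S')+60\ln(eT)b_j$. Anchoring gives $S_j(u)\ge H_U(S')-GU$. Thus (2) is at most $7b(U)+60\ln(eT)b_j$.

If there are any such stages, then $b_{k-1}\le b(U)$. So there are at most $1+\log_2(b(U)/\epsilon)$ of them, and their values $b_j$ sum to at most $2b(U)$. Adding all contributions proves the theorem. ∎

### B.2 Proof of Theorem 2.4

Playing $\min(M,1)$ costs at most $\delta$ per round relative to any point of $W_M$. Hence $V_T(M,P)\le\delta T$.

Now let $w_t$ be the plays of an algorithm guaranteeing $R_T(0)\le\epsilon$ when every loss is $-G\min(w,1)$. The environment could instead switch to $\delta w$ from round $t$ onward, so
$$\delta w_t\le\epsilon+G\sum_{s<t}w_s.$$
By induction, $w_t\le(\epsilon/\delta)(1+G/\delta)^{t-1}$, which is at most $1/2$ for $t\le k$. Each of these rounds has regret at least $G/2$ against $u=1$, and the other rounds have nonnegative regret. ∎

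## C Proofs for Section 3 (Data-dependent Regret)

We prove Theorem 3.1. Write $H_i=H_{D_i}$, and call the stages with first index $j$ *epoch $j$*. Copies of $\mathcal A_0$ have regret zero. For $k\ge1$, one round raises the regret of a copy of $\mathcal A_k$ by at most $2\beta_k$, so that regret never exceeds $2T\beta_k\le2^{N-1}\beta_k$.

Consequently, rule 2 cannot fire once $i\le j-N+1$, and rule 3 cannot fire for $\mathcal A_k$ after $N-1$ halvings. So an epoch has at most $N$ stages, and a stage uses at most $N$ copies of each $\mathcal A_k$ with $k>i$.

*One stage.* Consider any time in stage $(j,i)$. Each copy of $\mathcal A_i$ has regret at most $\beta_j+2\beta_i\le3\beta_j$, and the weights of these copies sum to at most one. A copy of $\mathcal A_k$ with $k>i$ and weight $\theta$ has weighted regret at most $\pi_k\beta_j+2\theta\beta_k\le3\pi_k\beta_j$. The weighted regrets of all copies used so far thus sum to at most $3(N+1)\beta_j\le5N\beta_j$.

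Let copy $c$ have level $k(c)$ and weight $\theta_c$, and let $S_c$ be the sum of the losses it has seen. By Jensen's inequality,
$$\widehat L\le\sum_c\theta_cH_{k(c)}(S_c)+5N\beta_j.$$
Let $v$ minimize $S$ on $W_{D_i}$. Then $H_{k(c)}(S_c)\le S_c(v)$. Since the active weights sum to one in each round,
$$\widehat L\le H_i(S)+5N\beta_j.\tag{3}$$

Now let $i<m\le T$. Let $v'$ minimize $S$ on $W_{D_m}$, and let $\theta^*$ be the smallest weight used so far for $\mathcal A_m$ in this stage. For each copy $c$ of $\mathcal A_m$,
$$\theta_cH_m(S_c)\le\theta^*S_c(v')+(\theta_c-\theta^*)S_c(v).$$
The lifetimes of these copies partition the stage, so (3) improves to
$$\widehat L\le H_i(S)-\theta^*\big(H_i(S)-H_m(S)\big)+5N\beta_j.\tag{4}$$

*Late epochs.* Suppose that $u\in W_{D_i}$ in every stage of epoch $j$. By (3), the regret in this epoch is at most $5N^2\beta_j$. If rule 1 ends the epoch, the regret is at most $5N^2\beta_j-15N^2\beta_j=-5N^2\beta_{j+1}$. Hence, if the supposition holds for all $j\ge J$, these epochs contribute at most $5N^2\beta_J$. Taking $u=0$ and $J=1$ gives $R_T(0)\le\epsilon$.

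If $m>T$ and $u\in W_{D_m}$, it follows that $R_T(u)\le\epsilon+T\beta_m\le(5N^2+m)\beta_m$, which suffices.

Now fix $1\le m\le T$ and $u\in W_{D_m}$, and set $b=\max(\rho_m,\beta_m)$. Let $J$ be the least index with $\beta_J\ge b$. Then $m\le J\le m+N-1$ and $\beta_J\le2b$. An epoch $j\ge J$ starts at level $j\ge m$, and rule 2 cannot fire at level $m$. So these epochs contribute at most $10N^2b$.

*Early epochs.* Let $j<J$, so that $\beta_j<b$. By (3), a stage with $i\ge m$ has regret at most $5Nb$.

In a stage with $i<m$, the weight of $\mathcal A_m$ starts at or above $\pi_m\beta_j/b$, and it is halved only when it exceeds this value. Hence $\theta^*\ge\pi_m\beta_j/(2b)$. Let $S'$ be the sum of the losses of the stage without its last round. Either $S'$ is empty or rule 1 did not fire at $S'$, so (4) gives
$$H_i(S')-H_m(S')\le\frac{(15N^2+5N)\beta_j}{\theta^*}\le\frac{35N^2b}{\pi_m}.$$
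The last round raises this difference by at most $2\beta_m$. With (3), the regret in the stage is at most
$$5Nb+2b+\frac{35N^2b}{\pi_m}\le37N^2m(m+1)\,b.$$
There are at most $N(m+N-2)$ stages in early epochs. Adding $10N^2b$ for the late epochs gives at most $37N^3(m+N)^3b$. ∎

## D Proofs for Section 4 (Dynamic Regret)

### D.1 Proof of Theorem 4.2

The bounds on $\Gamma_n$ were proved after Lemma A.1. Define
$$\lambda(x)=\ln\big(eT(1+x/\epsilon)\big),\qquad n(x)=\lceil T/\lambda(x)\rceil,\qquad B(M)=8\Gamma_{n(GM)}(M)+GM.$$
Then $\Lambda=\lambda(GM)$, the function $n(\cdot)$ is nonincreasing, and $GM\le B(M)\le9GMT$.

*Extreme radii.* Our algorithm will have $R_T(0)\le\epsilon$, and hence $R_T(\boldsymbol u)\le\epsilon+GMT$. This is at most $2\epsilon$ if $M<\epsilon/(GT)$. It is at most $\epsilon+GM\Lambda$ if $M>\epsilon e^T/G$. So it remains to treat the pairs $(M,P)$ with
$$\frac\epsilon{GT}\le M\le\frac{\epsilon e^T}G,\qquad0\le P\le2MT.$$

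*The experts.* Give each such pair the *type*
$$(a,j,k)=\Big(\Big\lfloor T\ln\frac{GMT}\epsilon\Big\rfloor,\ \Big\lfloor\frac{B(M)}{GM}\Big\rfloor,\ \Big\lfloor\frac{V_T(M,P)}{GM}\Big\rfloor\Big).$$
There are finitely many types, and at most $9T(T+1)\le18T^2$ for each $a\ge0$.

Let $\theta=e^{-1/T}$. For each type that occurs, choose a representative pair whose $P$ is at least $\theta$ times the supremum of $P$ over that type. List the representatives as $(M_i,P_i)$, ordered so that $B_i=B(M_i)$ is nondecreasing.

Expert $i$ is an algorithm on $W_{M_i}$ whose regret against path-length $P_i$ is at most $V_T(M_i,P_i)+\epsilon$. If its type is $(a,j,k)$, set
$$D_i=\max_{s\le i}M_s,\qquad n_i=n(B_i),\qquad\epsilon_i=\frac\epsilon{18T^2(a+1)(a+2)}.$$
Then $\sum_i\epsilon_i\le\epsilon$. If $D_i=M_s$ with $s\le i$, then $B_i\ge B_s\ge GM_s$, and so $n_i\le n(GM_s)$. It follows that
$$8\Gamma_{n_i}(D_i)+GD_i\le B_s\le B_i.$$
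Thus Lemma A.3 applies to Algorithm 3 with these experts.

*Regret of the representative.* Let $i$ represent the type $(a,j,k)$ of $(M,P_T)$. Then $\theta M\le M_i\le M/\theta$ and $\theta P_T\le P_i$. So $\theta\boldsymbol u$ is an admissible comparator for expert $i$. By convexity and anchoring,
$$\ell_t(\theta u_t)\le\theta\ell_t(u_t)\le\ell_t(u_t)+GM/T.$$
Using $V_T(M,P_T)\le GMT$ and $e^{1/T}-1\le2/T$, we also have
$$V_T(M_i,P_i)\le(k+1)GM_i\le e^{1/T}\big(V_T(M,P_T)+GM\big)\le V_T(M,P_T)+5GM.$$
Hence expert $i$ has regret at most $V_T(M,P_T)+6GM+\epsilon$ against $\boldsymbol u$.

*Cost of aggregation.* We have
$$B_i\le(j+1)GM_i\le2eB(M)\le18e\,GMT.$$
Therefore $\lambda(B_i)\le5\Lambda$, and $TB_i/n_i\le5\Lambda B_i$. Since $a\le T\Lambda$, we also have $\ln(1+8B_i/\epsilon_i)=O(\Lambda)$. By Lemma A.3, the learner's regret against expert $i$ is at most $\epsilon+O(\Lambda B(M))$. Adding the regret of expert $i$ completes the proof. ∎

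### D.2 Proof of Proposition 4.4

We use the penalty construction of Cutkosky and Orabona (2018). Given an algorithm playing in $W$, feed it the losses
$$\tilde\ell_t(w)=\tfrac12\big[\ell_t(w)+\phi(M)\max(\|w\|-M,0)\big],$$
which belong to $\mathcal L$. Play the radial projection $\bar w_t$ of its output $w_t$ onto $W_M$.

Along any ray from the origin, $\ell_t$ has slope at least $-\phi(M)$ inside $W_M$. By convexity, the same holds outside. Hence $\ell_t(\bar w_t)\le2\tilde\ell_t(w_t)$, while $\ell_t=2\tilde\ell_t$ on $W_M$. The projected algorithm therefore has at most twice the worst-case regret of the original one.

Finally, fix a unit vector $e$ and repeat one of the losses $\pm G\langle e,\cdot\rangle$, with the sign chosen to make the learner's first loss nonnegative. This shows that $V_T(M)\ge GM$. ∎

### D.3 Proof of Theorem 4.5

Let $W=\operatorname{conv}\{0,e_1,4e_2,4e_3\}$ with the Euclidean norm, so that $W=W_4$. For a point $x=(x_1,x_2,x_3)$, the two losses are
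$$f(x)=-x_1-\frac{x_2}4-(1-q^{-2})\frac{x_3}4,\qquad h(x)=Tx_1+\frac{q^2x_2}4.$$
The class is $2$-anchored, and $f\ge-1$ and $h\ge0$ on $W$. Always playing $4e_3$ gives regret at most $Tq^{-2}=q$ against $W_4$.

To compete with $W_1$, play $4e_2$ when $t>2q^2$ and all earlier losses were $f$, and play $4e_3$ otherwise. If $h$ never occurs, the regret is at most $2$. Suppose that $h$ occurs, and let $n$ count the occurrences of $f$. Every $u\in W_1$ has total loss at least $-n(u_2+u_3)/4\ge-n\sqrt2/4$. The learner pays $q^2$ at most once, and only if $n\ge2q^2$. Its total loss is therefore at most
$$-n(1-q^{-2})+\frac n2\le-\frac{7n}{18}\le-\frac{n\sqrt2}4,$$
so its regret is nonpositive.

Now take any algorithm with regret at most $q/2$ against $e_1$ on the constant sequence $f$. In some round it plays a point $x$ with $f(x)\le-1+q^{-2}/2$. Put $\alpha=x_1+x_2/4$. Since $x_3/4\le1-\alpha$, we have $f(x)\ge-1+q^{-2}(1-\alpha)$. Thus $\alpha\ge1/2$, and $h(x)\ge q^2/2$.

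Replace the loss in that round by $h$. That round has regret at least $q^2/2$ against $4e_3$, and every other round has regret at least $-q^{-2}$. The total is at least $q^2/2-q$. ∎

## E Supporting Lemmas

The following consequence of the minimax theorem is standard.

**Lemma E.1.** *Let $\mathcal F$ be a family of real-valued, convex, lower semicontinuous functions on $W_D$. If every finite convex combination of members of $\mathcal F$ has minimum at most $0$, then some $w\in W_D$ satisfies $f(w)\le0$ for all $f\in\mathcal F$.*

*Proof.* The set $W_D$ is weakly compact, and each $f$ is weakly lower semicontinuous. For $f_1,\dots,f_k\in\mathcal F$, the minimax theorem (Sion, 1958) gives
$$\min_{w\in W_D}\max_if_i(w)=\max_p\min_{w\in W_D}\sum_ip_if_i(w)\le0,$$
where $p$ ranges over the probability simplex. So the weakly closed sets $\{f\le0\}$ have the finite intersection property, and compactness gives a common point. ∎
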